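# Entropic optimal transport adapts to the harmonic mean of intrinsic dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic regularization is the standard way to compute optimal transport in machine learning. For the quadratic cost and bounded, compactly supported densities on $\mathbb R^d$, its bias at temperature $\varepsilon$ is asymptotic to $\frac d2\,\varepsilon\log(1/\varepsilon)$. We determine what replaces $d/2$ when the marginals are singular, with information dimensions $s$ and $t$. The possible limits of the coefficient form exactly the interval $[(s+t-d)_+/2,\ st/(s+t)]$. The upper endpoint, half the harmonic mean of $s$ and $t$, bounds an average over temperatures even when no limit exists. For a marginal of dimension $k$ transported to an arbitrary one, we also find the largest possible upper limit, for every $k$ and $d$. It equals $k(1-2^{-d/k})$ when $d/k$ is an integer, and for $0<k<d$ it is strictly below the known bounds $k$ and $d/2$.

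## 1 Introduction

Optimal transport is used to compare distributions, to align representations, and to couple noise with data in generative models. Most implementations add an entropic penalty and run Sinkhorn's algorithm (Cuturi, 2013). The distributions involved are often concentrated on sets of low dimension, and the statistical error of the regularized problem is known to benefit from this (Stromme, 2023; Groppe and Hundrieser, 2024). The error caused by the penalty itself is less well understood. *How does the regularization bias depend on the intrinsic dimensions of the two distributions?*

Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$. For a coupling $\pi$ of $\mu$ and $\nu$, write $I(\pi)=D_{\rm KL}(\pi\,\|\,\mu\otimes\nu)$. The entropic transport cost at temperature $\varepsilon>0$ is

$$
\mathrm{OT}_\varepsilon(\mu,\nu)=\min_\pi\Big\{\int\tfrac12|x-y|^2\,d\pi+\varepsilon I(\pi)\Big\},
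$$

and $\mathrm{OT}_0$ is the cost without the penalty. We study the coefficient

$$
\kappa(\varepsilon)=\frac{\mathrm{OT}_\varepsilon-\mathrm{OT}_0}{\varepsilon\log(1/\varepsilon)},\qquad \varepsilon\to0 .
$$

It tends to $d/2$ for bounded densities (Carlier, Pegon and Tamanini, 2023), and to $0$ when one marginal has finite support. The coefficient also acts as an exponent: it limits how fast transport costs computed from samples can converge (Corollary 1).

### 1.1 A motivating example: half the intrinsic dimension is not the answer

A natural guess is that $d/2$ becomes half the smaller intrinsic dimension. To test it, let $\nu$ be uniform on $[0,1]^d$. Let $X\sim\mu$ have independent fair binary digits at prescribed positions, and zeros elsewhere. Section 4 yields the following.

1. For $d=1$, use the even positions. Then $\mu$ has dimension $1/2$, and $\kappa(\varepsilon)\to1/3$.
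2. For $d=2$, give the even positions to one coordinate and the odd positions to the other. Then $\mu$ has dimension $1$, and $\kappa(\varepsilon)\to2/3$.
3. For $d=2$, divide the positions between the coordinates in suitable long blocks. Then $\mu$ still has dimension $1$ at every scale, but $\kappa(\varepsilon)$ oscillates between $1/2$ and $3/4$.

So the guess fails, the larger dimension matters, and a limit need not exist.

### 1.2 Why do existing bounds fall short?

**Quantizing one marginal.** Rounding $X$ at scale $r$ changes a Lipschitz cost by $O(r)$. This gives $\limsup\kappa\le\min\{s,t\}$ for marginals of dimensions $s,t$ (Carlier, Pegon and Tamanini, 2023; Eckstein and Nutz, 2024). The argument adapts to dimension but makes no use of the smoothness of the cost.

**Quantizing the optimal plan.** An optimal plan lies on a $d$-dimensional Lipschitz graph (Minty, 1962), and resampling it within cells of size $r$ costs $O(r^2)$. This bounds $\limsup\kappa$ by half the quantization dimension of the plan, and hence by $d/2$ (Eckstein and Nutz, 2024). The argument uses smoothness, but the plan has dimension $d$ as soon as one marginal does.

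In the three examples, both approaches give $1/2$, $1$ and $1$, so neither is tight.

### 1.3 Preview of results and contributions

**Theorem 1 (Informal).** *Let $\mu$ and $\nu$ have dimensions $s$ and $t$ in $\mathbb R^d$.*

1. *The possible values of $\lim\kappa(\varepsilon)$ are exactly the numbers between $(s+t-d)_+/2$ and $st/(s+t)$.*
2. *An average of $\kappa$ over temperatures is asymptotically at most $st/(s+t)$, whether or not the limit exists.*
3. *If $s=k$ and $\nu$ is unrestricted, the largest possible value of $\limsup\kappa(\varepsilon)$ is $k-((m+1)k-d)/2^m$, where $m=\lceil d/k\rceil$.*

Three constructions give these results.

- We approximate an optimal plan at all pairs of resolutions whose product is about $\varepsilon$, simultaneously. The mutual informations of the resulting couplings telescope across temperatures.
- We cut the source into ellipsoids adapted to a smoothed transport potential. The resulting entropy bounds telescope across spatial scales.
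- We give an explicitly solvable family that attains the bounds. It also shows that the $N^{-2/k}$ rate of empirical transport on smooth $k$-manifolds fails for general measures of dimension $k$.

**Organization.** Section 2 gives the definitions, Section 3 the main theorems, and Section 4 the extremal examples. Sections 5 and 6 discuss related work and what remains open. The remaining proofs are in the appendices.

## 2 Intrinsic dimension and bias coefficients

### 2.1 Information dimension

For a random vector $X$, let $X_i=2^{-i}\lfloor2^iX\rfloor$ be its coordinatewise dyadic rounding. For $X\sim\mu$, write $H_i(\mu)$ for the Shannon entropy of $X_i$. Logarithms are natural.

**Definition 1 (Rényi, 1959).** The upper and lower information dimensions of $\mu$ are the upper and lower limits of $H_i(\mu)/(i\log2)$. When they agree, their common value is the dimension of $\mu$.

A measure is *Ahlfors $k$-regular* if balls of radius $r\le1$ centered in its support have mass within a constant factor of $r^k$. Such a measure has dimension $k$.

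### 2.2 Bias coefficients

Let $\Delta(\pi)=\int\frac12|x-y|^2d\pi-\mathrm{OT}_0$ be the excess cost of a coupling. The normalized bias is

$$
F(\varepsilon)=\frac{\mathrm{OT}_\varepsilon-\mathrm{OT}_0}{\varepsilon}
=\min_\pi\Big\{I(\pi)+\frac{\Delta(\pi)}\varepsilon\Big\}. \tag{1}
$$

It is nonnegative and nonincreasing in $\varepsilon$. We denote the minimizer by $\pi_\varepsilon$.

**Definition 2.** The lower, average and upper coefficients are

$$
\kappa_-=\liminf_{\varepsilon\to0}\kappa(\varepsilon),\qquad
\kappa_{\rm av}=\limsup_{T\to\infty}\frac2{T^2}\int_0^TF(e^{-L})\,dL,\qquad
\kappa_+=\limsup_{\varepsilon\to0}\kappa(\varepsilon).
$$

Since $F(e^{-L})=L\,\kappa(e^{-L})$, we have $\kappa_-\le\kappa_{\rm av}\le\kappa_+$. The coefficients also measure the information carried by the Sinkhorn plan.

**Proposition 1.** *The lower and upper limits of $I(\pi_\varepsilon)/\log(1/\varepsilon)$ are $\kappa_-$ and $\kappa_+$.*

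## 3 Sharp coefficients and dimension adaptation

### 3.1 A coupling that matches many resolutions

Suppose the supports lie in $[0,1)^d$. The $i$th digit of $x$ and the $j$th digit of $y$ contribute $O(2^{-i-j})$ to $\langle x,y\rangle$. To preserve the cost up to roughly $2^{-n}$, it is therefore enough to preserve the laws of $(X_i,Y_j)$ for $i+j\le n$. The next lemma does so, with an exact formula for the information used.

**Lemma 1.** *Let $(X,Y)\sim\pi$ be any coupling of measures $\mu,\nu$ on $[0,1)^d$, and put*

$$
S_n=\sum_{i=0}^nI(X_i;Y_{n-i}).
$$

*For each $n\ge1$ there is a coupling $\pi^n$ of $\mu,\nu$ with*

$$
I(\pi^n)=S_n-S_{n-1},\qquad |\Delta(\pi^n)-\Delta(\pi)|\le d(n+1)2^{-n}.
$$

Apply the lemma to an optimal plan, insert $\pi^n$ in (1), and sum over $n$. Since $S_0=0$ and mutual information is at most either entropy, we get

$$
\sum_{n=1}^NF\big((n+1)2^{-n}\big)\le\sum_{i=0}^N\min\{H_i(\mu),H_{N-i}(\nu)\}+dN. \tag{2}
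$$

This inequality holds for every $N$ and needs no regularity of the marginals.

### 3.2 The harmonic mean bounds the average coefficient

We read $st/(s+t)$ as $0$ when $s=t=0$.

**Theorem 2.** *Let $\mu,\nu$ be compactly supported in $\mathbb R^d$, with dimensions $s,t$.*

1. **(Harmonic upper bound)** *$\kappa_-\le\kappa_{\rm av}\le st/(s+t)$.*
2. **(Lower bound)** *$\kappa_-\ge(s+t-d)_+/2$.*
3. **(Sharpness)** *For all $s,t\in[0,d]$ and every $\kappa$ between these two bounds, there are compactly supported marginals of dimensions $s,t$ with*
$$
\mathrm{OT}_\varepsilon-\mathrm{OT}_0=\kappa\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).
$$

Part 1 needs only upper dimensions, and part 2 only lower dimensions. Part 1 also holds for every $C^2$ cost on $\mathbb R^d\times\mathbb R^d$ (Appendix B.1). For $s=t=k$, it extends the bound $k/2$, in averaged form, from smooth manifolds to arbitrary measures.

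### 3.3 The ambient dimension enters at the worst temperatures

For $0<k\le d$, define

$$
K(d,k)=k-\frac{(m+1)k-d}{2^m},\qquad m=\lceil d/k\rceil .
$$

**Theorem 3.** *Let $0<k\le d$.*

1. **(Upper bound)** *Let $\mu,\nu$ be compactly supported in $\mathbb R^d$, and let $\mu$ have upper dimension at most $k$. For every integer $m\ge1$,*
$$
\kappa_+\le k-\frac{(m+1)k-d}{2^m}. \tag{3}
$$
*In particular, $\kappa_+\le K(d,k)$.*
2. **(Sharpness)** *The value $\kappa_+=K(d,k)$ is attained with $\mu$ of dimension $k$ and $\nu$ having a bounded density. If $k$ is an integer dividing $d$, one can take $\mu$ Ahlfors $k$-regular and $\nu$ uniform on a cube.*
3. **(Two low-dimensional marginals)** *If $k$ is an integer dividing $d$, there are two Ahlfors $k$-regular marginals with $\kappa_+\ge kd/(k+d)$.*

The two earlier bounds are the ends of the family (3): $m=1$ gives $d/2$, and $m\to\infty$ gives $k$. The function $K(d,\cdot)$ interpolates linearly between the values $k(1-2^{-d/k})$ at $k=d,d/2,d/3,\dots$. It is strictly below both earlier bounds whenever $0<k<d$.

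Part 3 shows that the averaging in Theorem 2 cannot be removed, even for equal dimensions. These pairs have $\kappa_{\rm av}\le k/2$, while $\kappa_+$ approaches $k$ as $d$ grows.

The coefficient also limits the accuracy of unregularized transport between samples.

**Corollary 1.** *Let $\hat\mu_N,\hat\nu_N$ be the empirical measures of two independent samples of size $N$. If $\kappa_+>0$, then along a sequence $N\to\infty$,*

$$
\mathbb E\,\mathrm{OT}_0(\hat\mu_N,\hat\nu_N)-\mathrm{OT}_0(\mu,\nu)\ge N^{-1/\kappa_+-o(1)}.
$$

*For the pairs in Theorem 3(3), the error is at least $N^{-1/k-1/d-o(1)}$ along this sequence.*

For $k>4$, Hundrieser, Staudt and Munk (2024) prove the rate $N^{-2/k}$ when one marginal lies on a smooth $k$-manifold. They prove $N^{-1/k}$ when its support has covering numbers $O(r^{-k})$. By Corollary 1, the latter exponent cannot be improved uniformly in $d$, even for the quadratic cost and two Ahlfors regular marginals.

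## 4 Extremal examples

### 4.1 Digit models

Let $(a_p)$ and $(b_p)$ be strictly increasing sequences of positive integers, and let $\omega_1,\omega_2,\dots$ be independent fair bits. The associated *digit pair* consists of the laws of

$$
X=\sum_p\omega_p2^{-a_p},\qquad Y=\sum_p\omega_p2^{-b_p}.
$$

We also allow either sequence to be identically $\infty$, which makes that marginal a point mass. The *counts* of the pair are

$$
A(n)=\#\{p:a_p\le n\},\qquad B(n)=\#\{p:b_p\le n\},\qquad P(n)=\#\{p:a_p+b_p\le n\}.
$$

A *component* is a product of $d$ digit pairs, and its counts are the sums of their counts. A *digit model* is a finite mixture of components, with the same weights in both marginals. Both marginals of the $l$th component are translated by $lRe_1$, for a sufficiently large integer $R$. The counts of the model are the weighted averages of those of its components.

**Lemma 2.** *Every digit model satisfies*

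$$
H_n(\mu)=A(n)\log2+O(1),\qquad H_n(\nu)=B(n)\log2+O(1),\qquad F(2^{-n})=P(n)\log2+O(1).
$$

Since $F$ is monotone, dyadic temperatures determine its asymptotics. Note also that a component with $A(n)=kn$ for all $n$ has an Ahlfors $k$-regular first marginal. Indeed, every dyadic cube of side $2^{-n}$ then has mass $0$ or $2^{-kn}$.

### 4.2 Every admissible limit occurs

We prove Theorem 2(3). Let $\mathcal M(s,t)$ be the component with $a_p=\lceil pd/s\rceil$ and $b_p=\lceil pd/t\rceil$ in every coordinate. Its counts are

$$
A(n)=sn+O(1),\qquad B(n)=tn+O(1),\qquad P(n)=\frac{st}{s+t}\,n+O(1).
$$

This attains the upper endpoint.

Next, write $(s,t)$ as a convex combination of $(0,0)$, $(d,0)$, $(0,d)$ and $(d,d)$, with weight $(s+t-d)_+/d$ on $(d,d)$. The four corresponding components have coefficients $0,0,0,d/2$. Their mixture has dimensions $s,t$ and attains the lower endpoint. Mixing it with $\mathcal M(s,t)$ gives every intermediate value. ∎

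### 4.3 The worst case against a density

We prove Theorem 3(2). Fix $m\ge1$. Let $n_1,n_2,\dots$ be positive multiples of $2^m$ with $n_r>2n_{r-1}$ and $n_r/n_{r-1}\to\infty$. For $1\le l\le m-1$, set

$$
\mathcal A_l=\mathbb N\cap\bigcup_r\big(n_r(1-2^{-l}),\ n_r(1-2^{-l-1})\big].
$$

Let $\mathcal A_0$ contain the remaining positive integers. For $0\le l<m$, the pair of type $l$ has $(a_p)$ enumerating $\mathcal A_l$, and $b_p=p$. Its second marginal is uniform on $[0,1]$.

Put $p=n_r2^{-l-1}-n_{r-1}$, which is positive for large $r$. The set $\mathcal A_l$ has at least $p$ elements up to $n_r(1-2^{-l-1})$, so $a_p+p\le n_r$. Hence the pair of type $l$ has

$$
P(n_r)\ge(2^{-l-1}-o(1))\,n_r .
$$

Mix the $d$th powers of the $m$ types with equal weights. The sets $\mathcal A_l$ partition the positive integers, so $A(n)=dn/m$. Moreover,

$$
P(n_r)\ge\Big(\frac dm(1-2^{-m})-o(1)\Big)n_r .
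$$

This gives $\kappa_+\ge K(d,k)$ for $k=d/m$. If this $k$ is an integer, the single component with $k$ coordinates of each type has the same counts. Its first marginal is Ahlfors regular and its second is uniform on the cube.

For $d/m<k<d/(m-1)$, mix the constructions for $m$ and $m-1$, using the same sequence $(n_r)$. The counts are linear in the weights, and $K(d,\cdot)$ is affine on the closure of this interval. So again $\kappa_+\ge K(d,k)$. Equality follows from Theorem 3(1). ∎

The third example of Section 1.1 is the single component with $d=m=2$. It has $P(n_r/2)\le n_r/4+n_{r-1}$, so Theorem 2(2) gives $\kappa_-=1/2$.

### 4.4 Two marginals of the same dimension

We prove Theorem 3(3). Write $d=mk$. Let $0=n_0<n_1<\cdots$ be multiples of $m$ with $n_r/n_{r-1}\to\infty$. Split each interval $(n_{r-1},n_r]$ into $m$ consecutive blocks of equal length. For $1\le l\le m$, let $\mathcal A_l$ be the set of integers in the $l$th blocks.

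The pair of type $l$ has $(a_p)$ enumerating $\mathcal A_l$ and $(b_p)$ enumerating $\mathcal A_{m+1-l}$. Take $k$ coordinates of each type. Then $A(n)=B(n)=kn$, so both marginals are Ahlfors $k$-regular.

For $p=n_r/m$, every type satisfies

$$
a_p+b_p=2n_{r-1}+\frac{m+1}m(n_r-n_{r-1}).
$$

When $n$ equals this number, $P(n)=kn_r$. Hence $\kappa_+\ge km/(m+1)=kd/(k+d)$. ∎

## 5 Related work

Bounds of order $\varepsilon\log(1/\varepsilon)$ come from the block approximation of Carlier, Duval, Peyré and Schmitzer (2017), as quantified by Genevay et al. (2019). The closest results to ours are those of Carlier, Pegon and Tamanini (2023) and Eckstein and Nutz (2024), described in Section 1.2. Nenna and Pegon (2024) obtain the upper coefficient $\min\{s,t\}/2$ for bounded densities on $C^2$ submanifolds. Our examples show that this does not extend to general measures. Peyré, Poon and Tron (2026) give an upper bound with coefficient $d/2$ for bilinear costs under second-moment assumptions.

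Finer expansions are known for marginals with densities (Conforti and Tamanini, 2021; Cardoso-Perelló, González-Sanz and Nutz, 2026) and in the semidiscrete case (Altschuler, Niles-Weed and Stromme, 2022). These correspond to corners of the square $0\le s,t\le d$, where the interval in Theorem 2 is a single point.

Several of our tools have earlier sources. The index set $i+j\le n$ is the hyperbolic cross of sparse-grid approximation (Smolyak, 1963), and Lemma 1 glues consistent marginals in the manner of Vorob'ev (1962). Theorem 2(2) adapts the argument of Carlier, Pegon and Tamanini (2023), which rests on Minty's parametrization, through an inequality of Carlier (2023). Theorem 3(1) uses the self-concordance of log-Laplace transforms, the idea behind the entropic barrier of Bubeck and Eldan (2015). Its count of ellipsoids is related to the use of Macbeath regions and polar volumes in polytope approximation (Arya, da Fonseca and Mount, 2012). Measures defined by digit restrictions are standard in fractal geometry (Bishop and Peres, 2017).

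## 6 Discussion

We have determined all possible limits of the bias coefficient for every triple $(d,s,t)$. We have also determined its largest upper limit when one marginal has a prescribed dimension and the other is arbitrary. The bound on limits does not involve the ambient dimension, while the bound on upper limits does. For data of dimension $k$ transported to a density, with $d/k$ an integer, the two sharp values are $kd/(k+d)$ and $k(1-2^{-d/k})$.

One case remains open: the largest value of $\kappa_+$ at fixed $d$ when both marginals are singular. For $s=t=k$ with $k$ dividing $d$, we place it between $kd/(k+d)$ and $k(1-2^{-d/k})$. These bounds identify its limit $k$ as $d\to\infty$, but not its exact value. It would also be useful to know which structural conditions, such as self-similarity, force $\kappa(\varepsilon)$ to converge.

## Appendix A Preliminaries

Throughout, $L=\log(1/\varepsilon)$, $\mathbb B$ is the closed unit ball, and $C$ denotes constants depending only on $d$.

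**Normalization.** Translating a marginal leaves $F$ unchanged, and dilating both marginals rescales $\varepsilon$ by a constant. Neither operation changes the dimensions or the coefficients. In Appendices B.2, B.3 and C we therefore assume that both supports lie in $[0,1)^d\cap\mathbb B$.

**Duality.** A coupling $\pi^*$ is optimal if and only if its support lies in the graph of $\partial\varphi$ for a convex function $\varphi$. One can take $\varphi$ to be a finite-valued supremum of affine functions with slopes in $\operatorname{supp}\nu$ (Villani, 2003, Chapter 2). Under our normalization, $\varphi$ is then $1$-Lipschitz. The gap

$$
G(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle
$$

is nonnegative and bounded on $\operatorname{supp}\mu\times\operatorname{supp}\nu$. Every coupling satisfies $\Delta(\pi)=\int G\,d\pi$.

If $y'\in\partial\varphi(x')$, then $\varphi(x)\ge\varphi(x')+\langle y',x-x'\rangle$ and $\varphi^*(y)\ge\langle x',y\rangle-\varphi(x')$. Adding these gives

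$$
G(x,y)\ge\langle x-x',\,y'-y\rangle. \tag{4}
$$

**Entropy.** For a discrete variable $Z$ and positive summable weights $w$, Gibbs' inequality reads

$$
H(Z)\le\mathbb E\log\frac1{w(Z)}+\log\sum_zw(z). \tag{5}
$$

## Appendix B Proof of the bounds in Theorem 2

### B.1 Proof of Lemma 1

**Construction.** Draw $Y'\sim\nu$ and set $X'_0=0$. For $i=1,\dots,n$, use fresh randomness to draw $X'_i$ from the conditional law, under $\pi$, of

$$
X_i\quad\text{given}\quad X_{i-1}=X'_{i-1},\ \ Y_{n-i}=Y'_{n-i}.
$$

Finally, draw $X'$ from $\mu$ conditioned on the cube indexed by $X'_n$. Let $\pi^n$ be the law of $(X',Y')$.

We claim that $(X'_i,Y'_{n-i})$ has the law of $(X_i,Y_{n-i})$ for each $i$. This holds for $i=0$. If it holds for $i-1$, then coarsening the second entry shows that $(X'_{i-1},Y'_{n-i})$ has the correct law. The $i$th draw is thus almost surely well defined, and it gives the claim for $i$. The case $i=n$ shows that $X'\sim\mu$.

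**Information.** The density of $\pi^n$ with respect to $\mu\otimes\nu$ is

$$
\prod_{i=1}^n\frac{\pi(x_i\mid x_{i-1},y_{n-i})}{\mu(x_i\mid x_{i-1})}.
$$

The $i$th factor depends only on $(x_i,y_{n-i})$. By the claim, its logarithm has the same mean under $\pi^n$ as under $\pi$. Therefore

$$
I(\pi^n)=\sum_{i=1}^nI(X_i;Y_{n-i}\mid X_{i-1})
=\sum_{i=1}^n\big[I(X_i;Y_{n-i})-I(X_{i-1};Y_{n-i})\big]=S_n-S_{n-1},
$$

where we used $I(X_0;Y_n)=0$.

**Cost.** Expand

$$
\langle x,y\rangle=\sum_{i,j\ge1}\langle x_i-x_{i-1},\,y_j-y_{j-1}\rangle .
$$

The terms with $i+j\le n$ have equal means under the two couplings. Each term lies in $[0,d2^{-i-j}]$, so the sum of the others lies between $0$ and

$$
d\sum_{l>n}(l-1)2^{-l}=d(n+1)2^{-n}.
$$

The marginals agree, so this proves the cost bound. ∎

For a $C^2$ cost $c$, expand $c(x,y)-c(x,0)-c(0,y)+c(0,0)$ into the increments

$$
c(x_i,y_j)-c(x_{i-1},y_j)-c(x_i,y_{j-1})+c(x_{i-1},y_{j-1})=O(2^{-i-j}).
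$$

The same argument gives (2), with $dN$ replaced by a cost-dependent multiple of $N$.

### B.2 Proof of Theorem 2(1)

Put $\varepsilon_n=(n+1)2^{-n}$ and $L_n=\log(1/\varepsilon_n)$. Then $L_0=0$, $0\le L_n-L_{n-1}\le\log2$, and $L_N\sim N\log2$. Since $F(e^{-L})$ is nonnegative and nondecreasing in $L$, inequality (2) gives

$$
\int_0^{L_N}F(e^{-L})\,dL\le\log2\sum_{n=1}^NF(\varepsilon_n)
\le(\log2)^2\sum_{i=0}^N\min\{si,\,t(N-i)\}+o(N^2).
$$

The last sum is $\frac{st}{2(s+t)}N^2+O(N)$. Dividing by $L_N^2/2$ gives the bound along $T=L_N$. It extends to all $T$ because $L_{N+1}/L_N\to1$. ∎

### B.3 Proof of Theorem 2(2)

Let $J=(\mathrm{Id}+\partial\varphi)^{-1}$ be the proximal map of $\varphi$, which is $1$-Lipschitz on $\mathbb R^d$. Taking $x'=J(x+y)$ and $y'=x+y-x'$ in (4) gives Carlier's inequality

$$
G(x,y)\ge|x-J(x+y)|^2 .
$$

Let $(X,Y)\sim\pi_\varepsilon$ and $Z=X+Y$. Then $\mathbb E|X-J(Z)|^2\le\Delta(\pi_\varepsilon)\le\varepsilon F(\varepsilon)$.

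Choose $i$ with $4^{-i}\le\varepsilon<4^{1-i}$. The integer vector

$$
W=\lfloor2^iX\rfloor-\lfloor2^iJ(Z_i)\rfloor
$$

satisfies $\mathbb E|W|^2\le C(1+F(\varepsilon))$. Apply (5) with the summable weights $(1+|u|^2)^{-d}$, $u\in\mathbb Z^d$, and then Jensen's inequality. This gives $H(W)\le C\log(2+F(\varepsilon))$.

The variable $Z_i$ takes at most $C2^{di}$ values. The pair $(Z_i,W)$ determines $X_i$ and leaves at most $C$ possibilities for $Y_i$. Hence

$$
F(\varepsilon)\ge I(X_i;Y_i)\ge H_i(\mu)+H_i(\nu)-di\log2-C\log(2+F(\varepsilon)).
$$

Since $i\log2=L/2+O(1)$ and $F\ge0$, the claim follows. ∎

## Appendix C Proof of the upper bound in Theorem 3

Fix $\varepsilon\le e^{-1}$. The proof has three steps.

- **Step 1:** approximate $\varphi/\varepsilon$ by a convex function whose Hessian varies slowly.
- **Step 2:** use this Hessian to bound $F$ at each spatial scale.
- **Step 3:** combine $m$ scales so that the Hessian terms cancel.

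### C.1 Step 1: smoothing the potential

**Lemma 3.** *There are a universal constant $\theta\in(0,1]$ and a smooth convex function $\Phi$ on $\mathbb R^d$, with Hessian $0\prec M(x)\preceq\varepsilon^{-2}\mathrm{Id}$, such that:*

1. *$|\varepsilon\nabla\Phi|\le1$ everywhere.*
2. *$0\le\varphi-\varepsilon\Phi\le\varepsilon(8+dL)$ on $2\mathbb B$.*
3. *If $v^\top M(x)v\le\theta^2$, then $\frac12M(x)\preceq M(x+v)\preceq2M(x)$.*

*Proof.* The function $\psi(y)=\max_{|x|\le2}\{\langle x,y\rangle-\varphi(x)\}$ is convex and $2$-Lipschitz. Set

$$
\Phi(x)=\log\left(\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}e^{(\langle x,y\rangle-\psi(y))/\varepsilon}\,dy\right).
$$

Let $\rho_x$ be the probability measure on $\mathbb B$ with density proportional to the integrand. It is log-concave, with mean $\varepsilon\nabla\Phi(x)$ and covariance $\varepsilon^2M(x)$. This gives part 1 and the bounds on $M$.

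For $|x|\le2$ we have $\langle x,y\rangle-\psi(y)\le\varphi(x)$, with equality at any $y^*\in\partial\varphi(x)\subset\mathbb B$. The left side is $4$-Lipschitz in $y$. It is therefore at least $\varphi(x)-8\varepsilon$ on $(1-\varepsilon)y^*+\varepsilon\mathbb B$, which fills a fraction $\varepsilon^d$ of $\mathbb B$. This proves part 2.

Borell's lemma (Borell, 1974) gives a universal $C_0\ge1$ such that $\mathbb EU^4\le C_0^2(\mathbb EU^2)^2$ for every linear functional $U$ of a log-concave random vector. The third derivatives of $\Phi$ are the third central moments of $y/\varepsilon$ under $\rho_x$. By Cauchy–Schwarz,

$$
|D^3\Phi(x)[u,u,v]|\le C_0\,\big(u^\top M(x)u\big)\big(v^\top M(x)v\big)^{1/2}.
$$

Take $\theta=\log2/(2C_0)$. For $v\ne0$, put $g(\tau)=v^\top M(x+\tau v)v$. The last display gives $|(g^{-1/2})'|\le C_0/2$. If $g(0)\le\theta^2$, it follows that $g^{1/2}\le2\theta$ on $[0,1]$. For every $u\neq0$, the same display now yields

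$$
\Big|\frac d{d\tau}\log\big(u^\top M(x+\tau v)u\big)\Big|\le2C_0\theta=\log2 .
$$

Integrating over $[0,1]$ proves part 3. ∎

### C.2 Step 2: a bound at one spatial scale

For $\lambda>0$, define

$$
D(\lambda)=\int\log\det\big(\mathrm{Id}+\lambda M(x)\big)\,d\mu(x)\ \ge0 .
$$

For $0<r\le1$, let $h(r)=H_j(\mu)$, where $j$ is the integer with $r/2<2^{-j}\le r$.

**Lemma 4.** *For every $0<r\le1$,*

$$
F(\varepsilon L)\le h(r)+\tfrac12D(r^2)-D(\varepsilon r)+C .
$$

*Proof.* **The partition.** Define local norms and ellipsoids by

$$
\|v\|_x^2=v^\top\big(M(x)+r^{-2}\mathrm{Id}\big)v,\qquad
\mathcal E_x=\{x+v:\|v\|_x\le\theta/8\}.
$$

By Lemma 3(3), the norms at $x$ and $x'$ agree within a factor $\sqrt2$ whenever $\|x'-x\|_x\le\theta$.

In each dyadic cube $Q$ of side $2^{-j}$, choose a maximal set $\mathcal Z_Q\subset Q\cap\mathbb B$ whose ellipsoids are pairwise disjoint. It is finite because $M$ is bounded. For $x\in Q\cap\mathbb B$, the ellipsoid $\mathcal E_x$ meets some $\mathcal E_z$ with $z\in\mathcal Z_Q$. Comparing norms through a common point gives $\|\cdot\|_z\le2\|\cdot\|_x$, and so

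$$
\|x-z\|_z\le\theta/4+\theta/8\le\theta/2 .
$$

Let $z(x)$ be the first center of $\mathcal Z_Q$, in a fixed ordering, with $\|x-z\|_z\le\theta/2$. Take $(X,Y)\sim\pi^*$ and put $Z=z(X)$.

**The cost of resampling.** Let $(x,y)\in\operatorname{supp}\pi^*$, $z=z(x)$ and $\|v\|_z\le\theta/2$. Then $x+v\in2\mathbb B$ and $\|x+v-z\|_z\le\theta$. Convexity, Taylor's formula and Lemma 3(3) give

$$
\Phi(x)\ge\Phi(z)+\langle\nabla\Phi(z),x-z\rangle,\qquad
\Phi(x+v)\le\Phi(z)+\langle\nabla\Phi(z),x+v-z\rangle+1 .
$$

Since $\langle y,v\rangle\le\varphi(x+v)-\varphi(x)$, Lemma 3(2) implies

$$
\langle y-\varepsilon\nabla\Phi(z),\,v\rangle\le\varepsilon(9+dL). \tag{6}
$$

Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $Z$. The law $\pi$ of $(X',Y)$ is a coupling of $\mu,\nu$, and $I(\pi)\le H(Z)$ by data processing. We have $\mathbb E[X-X'\mid Z]=0$ and $\|X-X'\|_Z\le\theta$. Applying (6) with $v=(X-X')/2$ gives

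$$
\Delta(\pi)=\mathbb E\langle X-X',Y\rangle
=\mathbb E\langle X-X',\,Y-\varepsilon\nabla\Phi(Z)\rangle\le2\varepsilon(9+dL).
$$

By (1), and since $L\ge1$,

$$
F(\varepsilon L)\le H(Z)+C=h(r)+H(Z\mid X_j)+C. \tag{7}
$$

**The entropy of the partition.** The map $T(x)=x/r+\varepsilon\nabla\Phi(x)$ is injective, being the gradient of a strongly convex function. Its Jacobian determinant is $r^{-d}\det(\mathrm{Id}+\varepsilon rM(x))$, which on $\mathcal E_z$ is at least $2^{-d}$ times its value at $z$. The volume of $\mathcal E_z$ is a dimensional constant times $r^d\det(\mathrm{Id}+r^2M(z))^{-1/2}$. Therefore

$$
\operatorname{vol}T(\mathcal E_z)\ge\frac{w(z)}C,\qquad
w(z):=\frac{\det(\mathrm{Id}+\varepsilon rM(z))}{\det(\mathrm{Id}+r^2M(z))^{1/2}} .
$$

For fixed $Q$, the union of the ellipsoids has diameter at most $(\sqrt d+1)r$. By Lemma 3(1), its image under $T$ has diameter at most $\sqrt d+3$. The images of the ellipsoids are disjoint, so

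$$
\sum_{z\in\mathcal Z_Q}w(z)\le C .
$$

Apply (5) conditionally on $X_j$. By Lemma 3(3), $w(Z)$ and $w(X)$ agree within a factor $C$. Hence

$$
H(Z\mid X_j)\le\mathbb E\log\frac1{w(X)}+C=\tfrac12D(r^2)-D(\varepsilon r)+C .
$$

Inserting this in (7) proves the lemma. ∎

### C.3 Step 3: combining scales

Fix $m\ge1$, and put $r_i=\varepsilon^{1-2^{-i}}$ and $D_i=D(r_i^2)$. These scales satisfy $\varepsilon r_i=r_{i+1}^2$. The function $\Phi$ does not depend on $r$, so Lemma 4 gives

$$
F(\varepsilon L)\le h(r_i)+\tfrac12D_i-D_{i+1}+C,\qquad i=0,\dots,m-1 .
$$

Multiply the inequality for $i=0$ by $2$, and the one for each $i\ge1$ by $2^i$. The weights sum to $2^m$. After summation, the determinant terms equal

$$
D_0-D_1-2^{m-1}D_m\le D(1)-D(\varepsilon)\le dL,
$$

where the last step uses $1+\lambda\le\varepsilon^{-1}(1+\varepsilon\lambda)$ for $\lambda\ge0$.

We have $h(r_0)=0$, and the dimension assumption gives $h(r_i)\le k(1-2^{-i})L+o(L)$. Consequently,

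$$
2^mF(\varepsilon L)\le kL\sum_{i=1}^{m-1}(2^i-1)+dL+o(L)=\big(k(2^m-m-1)+d+o(1)\big)L .
$$

As $\varepsilon\to0$, the number $\varepsilon L$ runs through all small temperatures, and $\log(1/(\varepsilon L))\sim L$. Dividing by $2^mL$ proves (3). ∎

## Appendix D Proof of Lemma 2

Almost surely, $X_n$ reveals exactly the component and the bits with $a_p\le n$. This gives the formula for $H_n(\mu)$, and the same argument applies to $\nu$. It remains to estimate $F(\varepsilon)$ at $\varepsilon=2^{-n}$.

**One digit pair.** Both $X$ and $Y$ are nondecreasing functions of $\omega$ in lexicographic order. Their joint law is therefore monotone, and hence optimal. Let $G$ be its gap, and write $P=P(n)$.

Keep the first $P$ bits common to $X$ and $Y$, and draw the others independently. The resulting coupling satisfies

$$
I(\pi)\le P\log2,\qquad \Delta(\pi)=\tfrac14\sum_{p>P}2^{-a_p-b_p}\le\varepsilon. \tag{8}
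$$

We next show that

$$
\iint e^{-G/\varepsilon}\,d\mu\,d\nu\le7\cdot2^{-P}. \tag{9}
$$

This is trivial for $P=0$. Otherwise, number the $2^P$ prefixes of length $P$ in lexicographic order. Let $(\xi_u,\eta_u)$ be the point of the optimal support with prefix $u$ and all later bits zero. Then

$$
\xi_{u+1}-\xi_u\ge2^{-a_P},\qquad\eta_{u+1}-\eta_u\ge2^{-b_P}.
$$

A value of $X$ with prefix $u$ is at least $\xi_u$, and it is at most $\xi_{u+1}$ when that point exists. The same holds for $Y$ and $\eta$.

Let $x$ have prefix $u$ and $y$ have prefix $v$. Apply (4) at $(\xi_{u-1},\eta_{u-1})$ if $u\ge v+3$, and at $(\xi_{u+2},\eta_{u+2})$ if $v\ge u+3$. In both cases,

$$
G(x,y)\ge(|u-v|-2)\,2^{-a_P-b_P}\ge(|u-v|-2)\,\varepsilon .
$$

Under $\mu\otimes\nu$ the two prefixes are independent and uniform. The integral in (9) is thus at most $2^{-P}(5+2\sum_{l\ge1}e^{-l})\le7\cdot2^{-P}$.

**Products.** For a component, the potentials and gaps add over the coordinates. So (8) holds with $\Delta(\pi)\le d\varepsilon$, and (9) holds with $7^d$ in place of $7$.

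**Mixtures.** On component $l$, write the gap as $\frac12|x-y|^2-f_l(x)-g_l(y)$, with $f_l,g_l$ bounded on the supports. Translate these functions along with the components. This defines $f,g$ on the full supports, and we put $G=\frac12|x-y|^2-f(x)-g(y)$.

For large $R$, we have $G\ge1$ whenever $x$ and $y$ belong to different components. Thus $G\ge0$, and $G$ vanishes on the mixture of the optimal plans. That mixture is therefore optimal, and $\Delta(\pi)=\int G\,d\pi$ for every coupling.

Mixing the couplings from (8) adds only the entropy of the mixture weights to the average information. Hence $F(\varepsilon)\le P(n)\log2+O(1)$.

For the reverse bound, let $P_x\le dn$ be the count of the component containing $x$, and set $q(x,y)=P_x\log2-G(x,y)/\varepsilon$. The Donsker–Varadhan inequality states that $I(\pi)\ge\int q\,d\pi-\log\iint e^q\,d\mu\,d\nu$. With (9), it gives

$$
I(\pi)+\frac{\Delta(\pi)}\varepsilon\ge P(n)\log2-\log\big(7^d+2^{dn}e^{-2^n}\big)
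$$

for every coupling $\pi$. The last logarithm is bounded in $n$. ∎

## Appendix E Remaining proofs

### E.1 Proof of Proposition 1

By (1), $I(\pi_\varepsilon)\le F(\varepsilon)$. Conversely, put $\varepsilon'=\varepsilon/L$ and use $\pi_{\varepsilon'}$ as a competitor at temperature $\varepsilon$. This gives

$$
F(\varepsilon)\le I(\pi_{\varepsilon'})+\frac{F(\varepsilon')}L=I(\pi_{\varepsilon'})+O(1),
$$

because $F(\varepsilon')=O(L)$ by Theorem 3(1). The number $\varepsilon'$ runs through all small temperatures, and $\log(1/\varepsilon')\sim L$. The lower and upper limits therefore agree. ∎

### E.2 Proof of Corollary 1

Choose an optimal matching between the two samples, and then a uniformly random matched pair. Its law $\pi$ is a coupling of $\mu,\nu$, with

$$
\Delta(\pi)=\mathbb E\,\mathrm{OT}_0(\hat\mu_N,\hat\nu_N)-\mathrm{OT}_0(\mu,\nu).
$$

Bounding the sum over the $N$ matched pairs by the sum over all $N^2$ pairs gives $\pi\le N\,\mu\otimes\nu$. Hence $I(\pi)\le\log N$, and (1) yields

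$$
\Delta(\pi)\ge\varepsilon\,(F(\varepsilon)-\log N).
$$

Take temperatures along which $\kappa(\varepsilon)\to\kappa_+$, and set $N=\lfloor e^{F(\varepsilon)-1}\rfloor$. Then $\Delta(\pi)\ge\varepsilon=N^{-1/\kappa_+-o(1)}$. ∎
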